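# Well-supported clades of cell lineage trees can be recovered efficiently up to a resolution set by polytomies under the infinite sites model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tumor histories are reconstructed from noisy single-cell data that often contain more cells than mutations. Consistency theorems, which fix the cells and let the mutations grow, do not cover this regime. We give finite-sample guarantees under the infinite sites model, with independent errors at constant rates and a constant gap between false and true positive rates. Let $N$ be the number of rows plus columns of the data. Contract every branch with fewer than order $\log N\log\log N$ mutations, and let $\rho$ be an explicit measure of the polytomies that result. Under unbiased errors, a polynomial-time algorithm recovers every remaining clade of any rooted tree to within $O(\rho)$ cells. Every clade it reports is equally close to a true one, and up to a ninth of the rows may be random doublets. If the contracted tree has bounded degree, the resolution is $O(\log N)$, which no estimator can improve in general. Under the planted clique hypothesis, no polynomial-time algorithm guarantees resolution $\rho^{1-\varepsilon}$. For bounded degree, logarithmic resolution remains attainable in polynomial time when every entry has its own unknown error and missingness rates, given order $\log^2N$ mutations per retained branch. At a large polytomy, such biased errors can hide a very large clade from all efficient statistical query algorithms.

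## 1 Introduction

The lineage tree of a tumor records which cell populations arose from which, and single-cell sequencing offers the most direct view of it (Schwartz and Schäffer 2017). The data contain false positives, false negatives, missing entries and doublets. Many methods fit a tree to such data (e.g., Jahn et al. 2016; Wu 2020), but few have statistical guarantees. Kizilkale et al. (2022) prove recovery for data without false positives. Satas et al. (2026) show that minimizing the number of corrected entries is statistically inconsistent.

Han and Molloy (2023) proved that maximizing quartet support is consistent under unbiased errors and missingness, in the sense that it eventually returns a refinement of the unrooted tree. Their theorem fixes the cells and sends the number $k$ of mutations to infinity. They note that real data may have far more cells than mutations, and suggest that the many cells around a branch could compensate. They also leave open how to treat false branches, doublets and biased errors. Individual quartets are a weak tool in this regime. A branch with $m$ mutations gives the correct quartet an expected lead of $O(m)$, while at constant error rates the counts fluctuate by about $\sqrt k$.

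The closest finite-sample theory comes from ranking. Graf et al. (2024) estimate the level sets of a permuted bi-isotonic matrix at a nearly optimal rate in polynomial time. In our terms, their mutations all lie on one path. Our algorithm borrows from this literature the idea of using a coarse estimate to localize finer comparisons on fresh data (Mao et al. 2018; Liu and Moitra 2020; Graf et al. 2024). Related recursive ideas appear in clustering from noisy similarities (Balakrishnan et al. 2011; Ailon et al. 2013). Arvanitakis et al. (2026) learn a tree to small quartet distance, but from quartets that are sampled and corrupted independently.

Here we ask how finely an arbitrary cell lineage tree can be recovered, clade by clade, in polynomial time when both kinds of error occur at constant rates. Our main result (Theorem 1) answers this for unbiased errors in terms of one number $\rho$, which measures the polytomies left after poorly supported branches are contracted. A branch needs only $O(\log N\log\log N)$ mutations, however many lie elsewhere. The number $\rho$ ranges from $\log N$ for binary trees to about the square root of the number of cells for a star. A clonal tree with well-supported branches and bounded branching is recovered exactly once its smallest clone exceeds the square root of its largest by a logarithmic factor (Corollary 2).

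When polytomies are bounded, we also allow unknown error rates that differ from entry to entry (Theorem 2). We then prove worst-case limits. The power of $\rho$ cannot be lowered in polynomial time under the planted clique hypothesis (Theorem 3). Biased errors at large polytomies defeat statistical query algorithms (Theorem 4). Logarithmic resolution and logarithmically many mutations are necessary for any estimator (Theorem 5).

## 2 Preliminaries

We first fix notation for trees and data, and then define accuracy.

### 2.1 Trees, Rows and Doublets

Let $T$ be a rooted tree, not necessarily binary, whose leaves are the set $Y$ of *cells*. A cell sampled from an ancestral clone is a leaf attached to that clone's vertex. We identify each vertex with its *clade*, the set of cells below it, and count $\emptyset$ as a clade. Any two clades are nested or disjoint.

The data have a set $X$ of $n\ge2$ *rows* and $k$ columns. We put $N=n+k$ and assume that $N$ is large. Each cell belongs to exactly one row, and a row holds one cell (a *singlet*, identified with its row) or two cells (a *doublet*). We do not know which rows are doublets. For $A\subseteq Y$, let $\overline A$ be the set of rows holding a cell of $A$, and let $A^\circ$ be the set of singlets in $A$. Then
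$$(A\triangle A')^\circ\subseteq \overline A\triangle\overline{A'}\qquad\text{and}\qquad|\overline A\triangle\overline{A'}|\le|A\triangle A'|.$$

Put $t_0=1000\log N$. Throughout, we assume that doublets are *sparse*: for all clades $A\subseteq A'$,
$$|A'\setminus A|\ge t_0\quad\Longrightarrow\quad|(A'\setminus A)^\circ|\ge\tfrac34|A'\setminus A|.\tag{1}$$
This is automatic without doublets. Suppose instead that a uniformly random set of at most a fifth of the cells is paired up arbitrarily, so that up to a ninth of the rows are doublets. By Hoeffding's inequality, (1) fails for a given pair of clades with probability at most $e^{-t_0/200}=N^{-5}$. There are at most $4n$ clades, so (1) holds with probability $1-O(N^{-3})$.

### 2.2 Mutations and Models of Error

Under the infinite sites model, the cells with mutation $j$ form a clade $C_j$. We treat the $C_j$ as fixed and arbitrary, and $C_j=\emptyset$ represents a spurious site. Row $i$ *carries* $j$ if $i\in\overline{C_j}$, as in the doublet model of Kuipers et al. (2017).

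We observe independent scores $D_{ij}\in[-1,1]$ with a known *margin* $\eta\in(0,1]$:
$$\mathbb E D_{ij}\ge\eta\ \text{ if $i$ carries $j$},\qquad\mathbb E D_{ij}\le-\eta\ \text{ otherwise.}\tag{2}$$
We call this the **biased error model**. It is the margin condition of Massart and Nédélec (2006). In the **unbiased error model**, the two expectations in (2) equal unknown constants $\mu_1$ and $-\mu_0$.

To score a matrix of calls, choose a threshold $\theta$ and replace 1 by $1-\theta$, 0 by $-\theta$, and a missing entry by 0. With false positive rate $\alpha$, false negative rate $\beta$ and missingness rate $\gamma$,
$$\mu_1=(1-\gamma)(1-\beta-\theta),\qquad\mu_0=(1-\gamma)(\theta-\alpha).$$
Thus the model of Han and Molloy (2023), conditioned on the placement of mutations, is unbiased whenever $\alpha<\theta<1-\beta$. One may take $\theta=1/2$ if $\alpha,\beta<1/2$. In the biased model, all three rates may depend on the row, the mutation and the true genotypes, subject only to (2).

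### 2.3 Resolution and Accuracy

Given a threshold $m$, a nonempty clade is *heavy* if it equals $C_j$ for at least $m$ mutations $j$. Let $H$ be the tree whose clades are $Y$, the single cells and the heavy clades. It is obtained from $T$ by contracting the other internal edges. We will use the following fact.

**(F)** *Every clade $A$ of $T$ with $|A|\ge2$ is a union of children of one vertex of $H$, each a proper subset of $A$.*

Indeed, take the smallest clade of $H$ containing $A$. None of its children contains $A$, so each is disjoint from $A$ or properly inside it.

**Definition 1.** *For $x>0$, let*
$$w(x)=\max_{v\in H}\ \sum_{c\text{ child of }v}\min(|c|,x).$$
*The resolution $\rho$ is the least $x\ge\log N$ such that $x^2\ge w(x)\log N$.*

The ratio $w(x)/x$ is the largest number of children of a vertex of $H$, with children of fewer than $x$ cells counted fractionally. We have
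$$w(\lambda x)\le\lambda w(x)\ \text{ for }\lambda\ge1,\qquad\min(x,|Y|)\le w(x)\le|Y|.\tag{3}$$
In particular, $\rho\le\max(\log N,\sqrt{2n\log N})$ for every tree.

An estimator returns a set $Z$ of discarded rows and a rooted tree $\widehat T$ on $X\setminus Z$. Call a clade *$r$-isolated* if it differs from every other clade of $T$ in more than $r$ cells.

**Definition 2.** *The output is $r$-accurate if every row in $Z$ is a doublet and the following hold.*

1. *Every clade $S$ of $\widehat T$ with $|S|\ge2$ satisfies $\overline A\setminus Z\subseteq S\subseteq\overline{A'}\setminus Z$ for some clades $A\subseteq A'$ of $T$ with $|A'\setminus A|\le r$.*
2. *For every heavy clade $C$ with $|C|>r$, some clade of $\widehat T$ differs from $\overline C\setminus Z$ in at most $r$ rows.*
3. *If $C$ is heavy and $r$-isolated, then $\overline C\setminus Z$ is a clade of $\widehat T$. Every doublet whose cells lie in two disjoint such clades belongs to $Z$.*

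These conditions control false branches, missing branches and exact recovery, in that order.

Below, $L=\lceil c_0\log N\rceil\ge t_0$, where the constant $c_0$ is sufficiently large in terms of $\eta$ (and of $\Delta$ in Section 5). In the lemmas, "with high probability" means with probability $1-O(N^{-2})$.

## 3 A coarse tree localizes the differences between mutations

Comparing two columns over all rows incurs noise of order $\sqrt n$. We show that a coarse estimate of the tree divides the rows into small bins, and that any difference between two clades is visible within a single bin. Comparisons inside bins are less noisy and yield a finer estimate.

A set $S\subseteq X$ is *$r$-bracketed* if there are clades $S^-\subseteq S^+$ of $T$ with
$$\overline{S^-}\subseteq S\subseteq\overline{S^+},\qquad|S^+\setminus S^-|\le r.$$
We fix such clades for each $S$, with $X^-=X^+=Y$. They are used only in the analysis.

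**Definition 3.** *For $r\ge t_0$, an $r$-sketch is a family $\mathcal S$ of $r$-bracketed sets that contains $X$ and satisfies the following.*

- *(S1) Every member other than $X$ has more than $3r$ rows.*
- *(S2) Distinct members differ in more than $4r$ rows.*
- *(S3) For every heavy clade $C$ with $|C|>8r$, some member $S$ has $|C\triangle S^-|\le8r$.*

*The bin of $S\in\mathcal S$ is $P_S=S\setminus\bigcup\{S'\in\mathcal S:S'\subsetneq S\}$.*

The bins cover $X$. By (S1), $|S^-|>2r$ for $S\ne X$. By (S2), distinct members have distinct clades $S^-$, so there are at most $4n$ bins. If $n\ge t_0$, then $\{X\}$ is an $n$-sketch.

**Lemma 1.** *Let $S,S'$ be distinct members of an $r$-sketch. If $S'\subset S$, then $S'^+\subseteq S^-$. If neither contains the other, then $S^+\cap S'^+=\emptyset$. An $r$-sketch yields a $9r$-accurate output.*

*Proof.* The first two claims are immediate if one of the sets is $X$, so assume neither is.

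Suppose that $S^+$ and $S'^+$ meet, say $S'^+\subseteq S^+$. Since $|S'^+|>r$, the clade $S'^+$ meets $S^-$. If $S^-\subseteq S'^+$, then $\overline{S'^+}$ is within $r$ rows of both $S$ and $S'$, contradicting (S2). Hence $S'^+\subseteq S^-$, and so $S'\subset S$. If instead $S^+$ and $S'^+$ are disjoint, then by (1) each of $S,S'$ has a singlet that the other lacks. This proves the first two claims.

Let $Z$ consist of the rows lying in two members of which neither contains the other. Such a row holds cells from two disjoint clades, so it is a doublet. The sets $S\setminus Z$ are pairwise nested or disjoint and define $\widehat T$.

Condition 1 of Definition 2 holds by bracketing. For the member $S$ given by (S3), we have $|S\triangle\overline C|\le9r$, which is condition 2. If $C$ is $9r$-isolated, then $S^-=S^+=C$, so $S=\overline C$. Two disjoint such clades give members of which neither contains the other. Condition 3 follows. □

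**Lemma 2 (bins are small).** *If $r\le n$, every bin of an $r$-sketch has at most $18w(r)$ rows.*

*Proof.* Fix a member $S$, and note that $r\le w(r)$ by (3). If $|S^-|\le9r$, then $|P_S|\le10r$ and we are done.

Otherwise, let $A$ be a minimal clade of $T$ inside $S^-$ with $|S^-\setminus A|\le8r$. Then $|A|\ge2$. By (F), $A$ is a union of children $c\subsetneq A$ of one vertex of $H$. By minimality, each satisfies $|c|<|S^-|-8r$.

If $|c|>8r$, then $c$ is heavy, and (S3) gives a member $S'$ with $|c\triangle S'^-|\le8r$. The clade $S'^-$ meets $S^-$ and is smaller than it, so Lemma 1 forces $S'\subsetneq S$. Thus no row holding a cell of $S'^-$ lies in $P_S$.

Every row of $P_S$ holds a cell of $S^+$. We have shown that each child $c$ contains at most $\min(|c|,8r)$ such cells. Therefore
$$|P_S|\le|S^+\setminus A|+\sum_c\min(|c|,8r)\le9r+w(8r)\le18w(r).\qquad\square$$

The next lemma applies to all clades of $T$, heavy or not. This is why the results need no assumption that every edge is well supported.

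**Lemma 3 (differences concentrate).** *Let $J\subseteq J'$ be clades of $T$, and let $E=(J'\setminus J)^\circ$. Some bin of an $r$-sketch contains at least $\min(|E|/2,r)$ rows of $E$.*

*Proof.* There are two cases.

*Case 1: some member $S\ne X$ has $S^+\subseteq J'\setminus J$.* Let $S_0\subseteq S$ be a minimal member. Its bin is $S_0$, which contains $(S_0^-)^\circ$. This set lies in $E$ by Lemma 1, and it has more than $r$ rows by (1).

*Case 2: there is no such member.* Consider a member $S\ne X$ whose bin meets $E$. Then $S^+$ meets $J'\setminus J$ without being contained in it. So $S^+$ either meets $J$ or contains $J'$. In both cases $S^+\supseteq J$, and if $J=\emptyset$ then $S^+\supseteq J'$. Any two such clades $S^+$ therefore meet. By Lemma 1, the members whose bins meet $E$ form a chain.

If there are at most two of them, one bin contains half of $E$. Otherwise take three, $S_1\subsetneq S_2\subsetneq S_3$, and let $S'$ be a maximal member with $S_1\subseteq S'\subsetneq S_2$. Then
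$$J\subseteq S_1^+\subseteq S'^+\subseteq S_2^-.$$
The clade $S_2^-$ meets $J'$ because $S_1^+$ does. It does not contain $J'$, because $P_{S_3}$ contains a singlet of $J'$. Hence $S_2^-\subseteq J'$.

Suppose a member $S''\subsetneq S_2$ is not contained in $S'$. By the maximality of $S'$ and Lemma 1, $S''^+\subseteq S_2^-\setminus S'^+\subseteq J'\setminus J$, which Case 2 excludes. So $P_{S_2}=S_2\setminus S'$, and this bin contains $(S_2^-\setminus S'^+)^\circ\subseteq E$. By (S2),
$$4r<|S_2\setminus S'|\le|S_2^+\setminus S'^-|\le|S_2^-\setminus S'^+|+2r.$$
Now (1) gives more than $r$ rows of $E$ in this bin. □

We refine a sketch by grouping similar mutations and letting each group vote on every row. A *batch* is a set of columns whose entries are independent of the current sketch. For a set $P$ of rows, write
$$d_P(j,j')=|P\cap(\overline{C_j}\triangle\overline{C_{j'}})|.$$

A *panel* is a family $(B_i)_{i\in X}$ of subsets of the batch, where $B_i$ is computed without reading row $i$ of the batch. Write $B=\bigcup_iB_i$. The panel is *$s$-tight* if $d_P(j,j')\le s$ for all $j,j'\in B$ and all bins $P$. It is *thin* if every row carries at most four mutations of $B$.

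We will form one panel for each element of a fixed index set of size at most $N^2$, and then *accept* some of them by a rule that may use all the data. The accepted panels are *$s$-good* if:

- (P1) each has $|B_i|\ge L$ for all $i$ and is $s$-tight or thin;
- (P2) for every heavy clade $C$, some accepted $s$-tight panel has a mutation $j\in B$ with $C_j=C$.

**Refinement step.** Given $s$, put $r'=8s/\eta$.

1. For each accepted panel, form $S=\{i:\sum_{j\in B_i}D_{ij}>0\}$.
2. Keep $S$ if $|S|>3r'$ and $\sum_{i\in S,\,j\in B}D_{ij}>0$.
3. Starting from $\{X\}$, add each kept set that differs in more than $4r'$ rows from all sets added so far.

**Lemma 4.** *Start from an $r$-sketch, and let $L\le s\le\eta r/16$. With high probability, if the accepted panels are $s$-good, the refinement step returns an $r'$-sketch.*

*Proof.* We use two concentration events. First, for every panel and every row with $|B_i|\ge L$,
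$$\Big|\sum_{j\in B_i}(D_{ij}-\mathbb ED_{ij})\Big|<\eta|B_i|.\tag{4}$$
To see this, condition on all data except row $i$ of the batch. This fixes $B_i$, and Hoeffding's inequality bounds the failure probability by $2e^{-\eta^2L/2}$. Second, for all sets $U$ of rows and $V$ of columns with $|U|,|V|\ge L$,
$$\Big|\sum_{i\in U,\,j\in V}(D_{ij}-\mathbb ED_{ij})\Big|<\tfrac\eta2|U||V|.\tag{5}$$
For sizes $a,b$ there are at most $N^{a+b}$ choices, each failing with probability at most $2e^{-\eta^2ab/8}\le2e^{-\eta^2L(a+b)/16}$. So (4) and (5) hold with high probability.

**Claim 1: the clades of an $s$-tight panel either all have at most $6s$ cells, or form a chain $A^-\subseteq\dots\subseteq A^+$ with $|A^+\setminus A^-|\le3s$.**

Let $A\subseteq A'$ be two of these clades. Since $s<r$, Lemma 3 gives $|(A'\setminus A)^\circ|\le2s$. Hence $|A'\setminus A|\le3s$ by (1). If $A,A'$ are disjoint, the same argument applied to $\emptyset\subseteq A$ gives $|A|\le3s$. Now suppose the largest clade has more than $6s$ cells. It then contains all the others, and each has more than $3s$ cells. No two are disjoint, which proves the claim.

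**Claim 2: every kept set is $r'$-bracketed.**

For a chain as in Claim 1, (2) and (4) give $\overline{A^-}\subseteq S\subseteq\overline{A^+}$. We show that no other panel yields a kept set. Suppose $|S|>3r'=24s/\eta$.

If all clades of the panel have at most $6s$ cells, the means in each column of $S\times B$ sum to at most $12s-\eta|S|\le-\eta|S|/2$. If the panel is thin, the means in each row of $S\times B$ sum to at most $8-\eta|B|\le-\eta|B|/2$. In either case, (5) shows that $S$ is not kept.

**Claim 3: (S3) holds at scale $r'$.**

Let $C$ be heavy with $|C|>8r'$. The panel given by (P2) is a chain with $A^-\subseteq C\subseteq A^+$. Its vote $S$ satisfies $|S\triangle\overline C|\le r'$ and $|S|\ge\frac34|A^-|>3r'$. The means in each column of $S\times B$ sum to at least $\eta|S|-6s\ge\eta|S|/2$, so $S$ is kept by (5).

Some returned set $S'$ is within $4r'$ rows of $S$, and hence $|(C\triangle S'^-)^\circ|\le6r'$. Since $|C^\circ|>6r'$, the clades $C$ and $S'^-$ meet and are nested. Then (1) gives $|C\triangle S'^-|\le8r'$.

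Properties (S1) and (S2) hold by construction. □

## 4 Recovery of arbitrary trees under unbiased errors

It remains to construct good panels. Under unbiased errors, differences between inner products of columns reveal differences between clades, without any estimate of the error rates. This parallels the cancellation behind the quartet theorem of Han and Molloy (2023), with the roles of cells and mutations exchanged.

**Lemma 5.** *Suppose that errors are unbiased, that the bins have at most $W$ rows, and that the batch has at least $L+2$ mutations on every heavy clade. Put*
$$\tau=\max\big(L,\sqrt{40W\log N}\big),\qquad s=84\tau/\eta^6.$$
*In polynomial time we can form and accept panels that are $s$-good with high probability.*

*Proof.* Let $D_j$ be column $j$, let $x_j=\mathbb ED_j$, and let $\langle\cdot,\cdot\rangle_P$ be the inner product over the rows in $P$. By Hoeffding's inequality, with high probability,
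$$|\langle D_j,D_{j'}\rangle_P-\langle x_j,x_{j'}\rangle_P|\le\tau\quad\text{for all $j\ne j'$ in the batch and all bins $P$}.\tag{6}$$
Write $\mu=\mu_0+\mu_1\in[2\eta,2]$. For any columns $a,j$,
$$\langle x_a-x_j,x_a\rangle_P=\mu\mu_1\big|P\cap(\overline{C_a}\setminus\overline{C_j})\big|+\mu\mu_0\big|P\cap(\overline{C_j}\setminus\overline{C_a})\big|\ge2\eta^2d_P(a,j).\tag{7}$$

For each ordered pair $(g,h)$ of distinct columns of the batch, form the panel
$$B_i=\big\{j\ne g,h:\ |\langle D_j-D_h,D_g\rangle_{P\setminus\{i\}}|\le3\tau\text{ for every bin }P\big\}.$$
Accept it if two conditions hold. First, $|B_i|\ge L$ for all $i$. Second, for each bin $P$, the numbers $\langle D_j,D_{j'}\rangle_P$ over distinct $j,j'\in B$ lie in an interval of length $26\tau/\eta^2$.

*Proof of (P2).* Let $C$ be heavy, and take $C_g=C_h=C$. Deleting a row changes the tested quantity by at most $2\le\tau$. By (6), every $B_i$ contains all the other mutations of the batch on $C$, so $|B_i|\ge L$.

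Each $j\in B$ satisfies $|\langle x_j-x_g,x_g\rangle_P|\le6\tau$ on every bin. By (7), $d_P(j,g)\le3\tau/\eta^2$, so the panel is $s$-tight. For distinct $j,j'\in B$, the number $\langle D_j,D_{j'}\rangle_P$ is within $\tau+12\tau/\eta^2\le13\tau/\eta^2$ of $\langle x_g,x_g\rangle_P$. So the panel is accepted.

*Proof of (P1).* Take any accepted panel and any bin $P$. By (6), the numbers $\langle x_j,x_{j'}\rangle_P$ over distinct $j,j'\in B$ differ by at most $u=28\tau/\eta^2$.

If no cell has three mutations of $B$, the panel is thin. Otherwise $B$ contains distinct columns $a,b,c$ with $C_a\subseteq C_b\subseteq C_c$. Then
$$u\ge\langle x_b-x_a,x_c\rangle_P=\mu\mu_1d_P(a,b),$$
so $d_P(a,b)\le u/(2\eta^2)$. For $j\in B\setminus\{a,b\}$, (7) gives
$$2\eta^2d_P(a,j)\le\langle x_a-x_j,x_b\rangle_P+\langle x_a-x_j,x_a-x_b\rangle_P\le u+4d_P(a,b)\le3u/\eta^2.$$
By the triangle inequality, any two members of $B$ have $d_P\le3u/\eta^4=s$. □

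We can now prove the main result.

**Theorem 1.** *For every $\eta$ there are a constant $K$ and a randomized polynomial-time algorithm with the following property. Let the tree and the placement of mutations be arbitrary, let doublets be sparse, and let errors be unbiased with margin $\eta$. Define heavy clades and $\rho$ using any threshold $m\ge K\log N\log\log N$. Given only $D$ and $\eta$, the algorithm returns a $K\rho$-accurate output with probability $1-O(1/N)$. The exponent of the running time is an absolute constant.*

*Proof.* If $n<t_0$, return a star with $Z=\emptyset$, which suffices because $\rho\ge\log N$. Otherwise assign the columns independently and uniformly to $R=\lceil\log_2\log_2N\rceil$ batches. We may assume $m\ge4(L+2)R$. By the Chernoff bound, with high probability every batch has at least $L+2$ mutations on every heavy clade. Condition on such an assignment.

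Start with the $n$-sketch $\{X\}$. In each of at most $R$ rounds, let $r$ be the current scale and $W$ the size of the largest current bin. Compute $s$ as in Lemma 5, and put $r'=8s/\eta$. If $r'>r/2$, stop. Otherwise apply Lemmas 5 and 4 to the next unused batch to obtain an $r'$-sketch. The total failure probability is $O(1/N)$.

Suppose $r\ge\rho$. By Lemma 2, (3) and the definition of $\rho$,
$$W\log N\le18w(r)\log N\le18\,\frac r\rho\,w(\rho)\log N\le18r\rho.$$
Also $L=O(\rho)$. Hence $r'\le K_1\sqrt{r\rho}$ for a constant $K_1\ge1$ depending only on $\eta$. While $r>4K_1^2\rho$, the stopping rule is not triggered, and
$$\frac{r'}{K_1^2\rho}\le\Big(\frac r{K_1^2\rho}\Big)^{1/2}.$$
This ratio starts below $N$, and $N^{2^{-R}}\le2$. The scale never increases, so it ends at or below $4K_1^2\rho$. Lemma 1 completes the proof. □

The algorithm knows its final scale, so it also reports how accurate its output is. We record two special cases, under the hypotheses of Theorem 1.

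**Corollary 1.** *Suppose that every vertex of $T$ has at most $d$ children and that every proper clade with more than $\log N$ cells is heavy. Then the output is $O(d\log N)$-accurate with probability $1-O(1/N)$.*

*Proof.* Let $x\ge\log N$, and let $v$ be a vertex of $H$. Each child of $v$ in $T$ is heavy or has at most $x$ cells. Either way it contributes at most $x$ to the sum defining $w(x)$. Thus $w(x)\le dx$ and $\rho\le d\log N$. □

For a highly unresolved tree, call the leaf children of an internal vertex its *clone*.

**Corollary 2.** *Suppose that every internal vertex has a clone of between $a$ and $z$ cells and at most $b\ge1$ internal children, and that every internal vertex other than the root is heavy. If*
$$a>1+K\big(\sqrt{z\log N}+b\log N\big),$$
*then with probability $1-O(1/N)$ the rooted trees $\widehat T$ and $T$ agree exactly on the singlets.*

*Proof.* Here $w(x)\le z+bx$, so $\rho\le\sqrt{z\log N}+b\log N$. An internal clade differs from every other clade in at least $a-1$ cells, so it is $K\rho$-isolated. Conditions 3 and 1 of Definition 2 show that all these clades appear and that no others do. □

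For example, take $n^{2/3}$ clones of $n^{1/3}$ cells each, with bounded branching. The rooted tree is recovered exactly from $O(n^{2/3}\log n\log\log n)$ evenly spread mutations. This is far fewer than the number of cells, and every clone is far below the $\sqrt n$ noise level of a comparison over all rows.

## 5 Recovery under biased errors when polytomies are bounded

Under biased errors, two mutations on the same edge can have very different means, and identity (7) fails. Section 3 used only the margin, so we need only a new construction of panels. It uses exhaustive sampling, in the spirit of Arora et al. (1999).

**Lemma 6.** *Fix $\eta$ and an integer $\Delta\ge2$. There is a constant $K_2$ for which the following holds. Let $t\ge\log N$ satisfy $w(t)\le\Delta t$. Take an $r$-sketch with $K_2t\le r\le n$, and two disjoint batches, each with at least $L$ mutations on every heavy clade. Under biased errors, we can in polynomial time form and accept panels in the second batch that are $(\eta r/16)$-good with high probability.*

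*Proof.* By Lemma 2 and (3), each bin has at most $18\Delta r$ rows. Put
$$\epsilon=\frac{\eta^2}{11520\Delta^2},\qquad q=\Big\lceil\frac2{\eta^2}\log\frac2\epsilon\Big\rceil,\qquad s_0=\frac{\eta r}{160}.$$
Choose $K_2$ so that $s_0\ge L$ and $\Delta t\le\eta^2r/640$.

For each set $Q$ of $q$ columns of the first batch, form the *majority set* $\{i:\sum_{j\in Q}D_{ij}>0\}$. Let $\mathcal L$ be the list of all unions of at most $\Delta$ majority sets, including $\emptyset$. It has at most $N^{q\Delta+1}$ members.

**Claim 1: with high probability, for every clade $A$ and every bin $P$, some $M\in\mathcal L$ has $|P\cap(M\triangle\overline A)|\le\eta^2r/320$.**

Let $C$ be heavy. The majority set of $q$ mutations on $C$ misclassifies each row with probability at most $e^{-q\eta^2/2}\le\epsilon/2$. By Markov's inequality, it misclassifies at most $\epsilon|P|$ rows of $P$ with probability at least $1/2$. The first batch provides $\lfloor L/q\rfloor$ independent trials. So with high probability, one trial succeeds for each pair $(C,P)$.

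If $|A|\le1$, take $M=\emptyset$. Otherwise use (F) to write $A$ as a union of children of a vertex of $H$. Since $w(t)\le\Delta t$, at most $\Delta$ of them have more than $t$ cells, and these are heavy. The rest have at most $\Delta t$ cells in total. The union of successful majority sets for the large children therefore errs on at most
$$\Delta\cdot18\epsilon\Delta r+\Delta t\le\eta^2r/320$$
rows of $P$. This proves the claim.

Condition on the first batch. For a column $j$ of the second batch, a bin $P$ and a row $i$, put $P'=P\setminus\{i\}$. Let $M_j^{P,i}$ maximize $\sum_{i'\in M}D_{i'j}$ over the restrictions $M$ of members of $\mathcal L$ to $P'$, with ties broken in a fixed order.

**Claim 2: with high probability, every $M_j^{P,i}$ is within $s_0$ rows of $\overline{C_j}\cap P'$.**

Suppose a candidate $M$ differs from $\overline{C_j}\cap P'$ in $e$ rows. Its score minus the score of $\overline{C_j}\cap P'$ is a sum of $e$ independent variables in $[-1,1]$, each with mean at most $-\eta$. This sum is below $-\eta e/2$ except with probability $\exp(-\eta^2e/8)$. For $c_0$ large, a union bound covers all $j,P,i$ and all candidates with $e\ge L$.

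A candidate with $e>s_0$ then has relative score below $-\eta s_0/2=-\eta^2r/320$. The candidate from Claim 1 has relative score at least $-\eta^2r/320$, because scores are bounded by 1 in absolute value. This proves the claim.

For each column $g$ of the second batch, form the panel
$$B_i=\big\{j:\ |M_j^{P,i}\triangle M_g^{P,i}|\le2s_0\text{ for every bin }P\big\},$$
and accept it if every $|B_i|\ge L$. By Claim 2, each $j\in B$ has $d_P(j,g)\le4s_0+1$ on every bin. So the panel is $10s_0$-tight, and $10s_0=\eta r/16$. Each $B_i$ also contains every mutation of the batch with clade $C_g$. This gives (P1) and (P2). □

**Theorem 2.** *For every $\eta$ and integer $\Delta\ge2$ there are a constant $K$ and a randomized polynomial-time algorithm with the following property. Let doublets be sparse, and let errors be biased with margin $\eta$. Define heavy clades using any threshold $m\ge K\log^2N$, and suppose that $w(t)\le\Delta t$ for some $t\ge\log N$. Given $D,\eta,\Delta$ and $t$, the algorithm returns a $Kt$-accurate output with probability $1-O(1/N)$. The exponent of the running time depends on $\eta$ and $\Delta$.*

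*In particular, the output is $O(\log N)$-accurate if $H$ has bounded degree, or if $T$ satisfies the conditions of Corollary 1 with bounded $d$.*

*Proof.* If $n<t_0$, return a star. Otherwise split the columns at random into $2\lceil\log_2n\rceil$ batches. With high probability, each has at least $L$ mutations on every heavy clade. Start from the $n$-sketch $\{X\}$. While $r\ge K_2t$, apply Lemmas 6 and 4 to two unused batches with $s=\eta r/16$. This halves $r$. Finish with Lemma 1. For the last statement, take $t=\log N$. □

## 6 Limits on recovery

The instances in this section have no doublets. We begin with the dependence on $\rho$.

The **planted clique hypothesis** is the following standard assumption (see Alon et al. 1998; Hajek et al. 2015). Fix $p\in(0,1)$ and $\varepsilon'>0$, and let $\kappa\le v^{1/2-\varepsilon'}$. Then no randomized polynomial-time test distinguishes the random graph $G(v,p)$ from the same graph with a random $\kappa$-clique added, with the two error probabilities summing to at most $1/2$ for infinitely many $v$. Our reduction follows the usual route for submatrix problems (Ma and Wu 2015).

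**Theorem 3.** *Assume the planted clique hypothesis. Fix unbiased rates with $\alpha>0$, $\alpha+\beta<1$ and $\gamma<1$, and fix $\varepsilon\in(0,1)$ and $a\in(0,1/2]$. Let $m=\lceil\log^3N\rceil$. No randomized polynomial-time algorithm is $\rho^{1-\varepsilon}$-accurate with probability $2/3$ on all instances with $\rho=n^{a+o(1)}$, even when every internal edge is heavy.*

*Proof.* First let $a=1/2$. Take a graph on $2v$ vertices with $p=\alpha/(1-\beta)$ and $\kappa=\lfloor v^{1/2-\varepsilon/4}\rfloor$. Use the first $v$ vertices as rows and the others as columns, and fill in the adjacencies. Add one row $z$ of ones. Independently change each 1 to 0 with probability $\beta$, and then erase each entry with probability $\gamma$.

Suppose a clique is planted, with rows $U$ and columns $V$. With probability $1-o(1)$, both sets have at least $\kappa/3$ elements. Given $U$ and $V$, the matrix follows the unbiased model exactly. The mutations in $V$ have the heavy clade $U\cup\{z\}$, and the others have clade $\{z\}$.

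The root has $\Theta(v)$ leaf children, so $\rho=v^{1/2+o(1)}$ and $\rho^{1-\varepsilon}\le\kappa v^{-\varepsilon/5}$ for large $v$. An accurate output therefore has a clade of size $\Theta(\kappa)$ of which all but an $O(v^{-\varepsilon/5})$ fraction lies in $U$.

Put $\ell=\lceil\log^2v\rceil$. From each output clade with at least $\ell$ graph rows, sample $\ell$ of them. Declare a clique if some sample has at least $\ell$ common neighbors among the columns in the original graph. In the planted case this happens with probability at least $2/3-o(1)$. In $G(2v,p)$ it happens with probability at most $v^{2\ell}p^{\ell^2}=o(1)$. This contradicts the hypothesis.

For $a<1/2$, attach to the root a known binary tree on $\lceil v^{1/(2a)}\rceil$ new cells, with enough new mutations to make its edges heavy. The true values of all new entries are known, so they can be simulated. We still have $\rho=v^{1/2+o(1)}$, which is now $n^{a+o(1)}$, and the same test applies. □

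Next we show that biased errors are harder at large polytomies. Suppose that rows are independent draws from a distribution on $\{0,1\}^k$. A *statistical query algorithm* with tolerance $\xi$ chooses functions $\varphi:\{0,1\}^k\to[-1,1]$ adaptively and receives each mean up to an adversarial error of $\xi$ (Kearns 1998). The proof combines the correlation method of Feldman et al. (2017) with moment matching (cf. Diakonikolas et al. 2017).

**Theorem 4.** *Let $1\le q<m$, $k\ge4m^2$ and $0<\delta\le(3m)^{-q}/2$. Let $\mathbb P_0$ be the law of a row with no mutations and false positive rate $1/6$. For each set $V$ of $m$ columns there is a law $\mathbb P_V$ under which a cell lies with probability $\delta$ in a single clade carrying the mutations $V$, and all entry-specific error rates are at most $1/3$. Any statistical query algorithm that distinguishes $\mathbb P_0$ from every $\mathbb P_V$ with probability $2/3$ makes at least*
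$$\frac\xi3\Big(\frac k{2m^2}\Big)^{(q+1)/2}$$
*queries.*

*Proof.* Columns outside $V$ are carried by no cell and have false positive rate $1/6$. A cell in the clade has false negative rate $1/3$ on $V$. For a cell outside the clade, draw $z\in\{0,1\}^V$ with probability
$$\frac{2^{-m}}{1-\delta}\Big(1-\delta\sum_{A\subseteq V,\,|A|\le q}\ \prod_{j\in A}3(2z_j-1)\Big),$$
and give column $j\in V$ false positive rate $z_j/3$. These probabilities sum to one. They are nonnegative because the inner sum is at most $2(3m)^q$ in absolute value. Given the rates, all entries are independent.

Let $\nu$ be the Bernoulli$(1/6)$ law. Put $\psi(1)=3$, $\psi(0)=-3/5$ and $\psi_A(y)=\prod_{j\in A}\psi(y_j)$. Under $\nu$, the function $\psi$ has mean 0 and second moment $9/5$.

Averaging the Bernoulli$(z_j/3)$ law over a uniform $z_j$ gives $\nu$. Averaging it with weight $3(2z_j-1)$ gives $\nu\psi$. The Bernoulli$(2/3)$ law is $\nu(1+\psi)$. Adding the contributions of cells outside and inside the clade, we obtain
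$$\frac{\mathbb P_V}{\mathbb P_0}=1+f_V,\qquad f_V=\delta\sum_{A\subseteq V,\,|A|>q}\psi_A.$$
The $\psi_A$ are orthogonal under $\mathbb P_0$, so $\mathbb E_0[f_Vf_{V'}]\ge0$. For independent uniform $V,V'$,
$$\mathbb E_{V,V'}\mathbb E_0[f_Vf_{V'}]\le\delta^2\sum_{\ell>q}\binom m\ell\Big(\frac95\cdot\frac mk\Big)^\ell\le\Big(\frac{2m^2}k\Big)^{q+1}=:\zeta^2.$$

Fix a query $\varphi$, and let $\sigma_V$ be the sign of $\mathbb E_0[\varphi f_V]$. By Cauchy–Schwarz and the nonnegativity just noted, the average of $|\mathbb E_0[\varphi f_V]|$ over $V$ is at most
$$\big(\mathbb E_{V,V'}\,\sigma_V\sigma_{V'}\,\mathbb E_0[f_Vf_{V'}]\big)^{1/2}\le\zeta.$$
So $\mathbb E_0\varphi$ is a legal answer for all but a fraction $\zeta/\xi$ of the sets $V$. Let the oracle give this answer whenever it is legal. With $Q$ queries, the runs under $\mathbb P_0$ and under a random $\mathbb P_V$ differ with probability at most $Q\zeta/\xi$. This must be at least $1/3$. □

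Take $n=k$, $m=\lceil\log^3N\rceil$ and $\delta=n^{-\varepsilon}$ with $0<\varepsilon<1/2$. Then $q$ can be of order $\log n/\log\log n$. Merely detecting a heavy clade of about $n^{1-\varepsilon}$ cells takes superpolynomially many queries at any inverse-polynomial tolerance. Under unbiased errors, Theorem 1 recovers the same clade to within $O(\sqrt{n\log n})$ cells.

Finally, two logarithms are needed regardless of running time.

**Theorem 5.** *Fix unbiased rates $\alpha,\beta,\gamma\in(0,1)$ with $\alpha+\beta<1$. There is a constant $c>0$ such that every estimator fails, with probability $1-o(1)$, in each of the following ways.*

1. *On some tree with one internal edge, carrying $\lfloor c\log n\rfloor$ mutations, no output clade is within $n^{3/4}/10$ cells of that edge's clade.*
2. *On some binary tree with $m=\lceil\log^3N\rceil$ mutations on every internal edge, the output is not $(c\log N)$-accurate.*

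*Proof.* It suffices to prove each claim for a random instance.

For the first, put each cell in the clade independently with probability $1/2$, and use no other mutations. If $c\le1/(4\log(1/\gamma))$, then with probability $1-o(1)$ at least $n^{3/4}/2$ rows are entirely missing. Given the data, their memberships are independent fair coins. By Hoeffding's inequality, each of the at most $2n$ output clades misclassifies at least a third of them, with probability $1-o(1)$.

For the second, let $\Lambda=1/\min(\alpha,1-\alpha)$, and let $n$ be the largest even integer with $\Lambda^n\le\sqrt k$. Take a binary tree whose root splits the cells in half, with uniformly random labels. Place its $M=O(\log^4k)$ mutations in random distinct columns, and leave the other columns unmutated.

The likelihood ratio of a mutated column to an unmutated one is at most $\sqrt k$. Two independent placements share $\ell$ or more columns with probability at most $(M^2/k)^\ell$. So for each labeled tree, the likelihood ratio against a matrix with no mutations has second moment at most
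$$\sum_{\ell\ge0}\big(M^2/\sqrt k\big)^\ell=1+o(1).$$
The data are thus within $o(1)$ in total variation of a law that does not depend on the tree. A random half of the cells lies within $n/10$ of one of $2n$ given sets with probability $e^{-\Omega(n)}$. Since $n=\Theta(\log N)$, the claim follows. □

## 7 Discussion

Han and Molloy (2023) suggested that sampling many cells could make up for having few mutations. Under their error model, Theorem 1 confirms this and quantifies it. A branch needs only slightly more than logarithmically many mutations, and its clade is then recovered up to a resolution set by the polytomies of the supported tree. The estimate is rooted, each reported clade is close to a true one, and doublets that join disjoint, isolated heavy clades are identified.

Polytomies also play a computational role that is invisible when the number of mutations tends to infinity. A resolved tree confines each comparison to a few rows, whereas a large polytomy leaves a planted clique problem. The cost of biased errors depends on the tree in the same way. With bounded polytomies, our guarantee needs only more mutations per branch, by less than a logarithmic factor, and a larger polynomial running time. With large polytomies, bias can conceal a clade of $n^{1-\varepsilon}$ cells from statistical query algorithms.

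The results have limits. The constants are large, and the algorithms have not been implemented. The lower bounds hold in the worst case over trees, so a particular tree may admit a resolution finer than $\rho$. Since $\rho$ is set by the worst polytomy, a guarantee that varies across the tree would be sharper. The required number of mutations exceeds the lower bound by a factor of $\log\log N$ in Theorem 1 and $\log N$ in Theorem 2.

Lastly, Theorem 2 covers copy number changes that alter detection rates while preserving the margin and the independence of entries. It does not cover deletions that remove a mutation, because the cells carrying it then need not form a clade. Whether a coarse tree can still localize differences between mutations in the presence of such losses remains open.

## References

Ailon N, Chen Y, Xu H. 2013. Breaking the small cluster barrier of graph clustering. In *Proceedings of ICML*.

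Alon N, Krivelevich M, Sudakov B. 1998. Finding a large hidden clique in a random graph. *Random Structures & Algorithms* **13**: 457–466.

Arora S, Karger D, Karpinski M. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* **58**: 193–210.

Arvanitakis D, Chatziafratis V, Luo Y, Makarychev K. 2026. Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461.

Balakrishnan S, Xu M, Krishnamurthy A, Singh A. 2011. Noise thresholds for spectral clustering. In *Advances in Neural Information Processing Systems*.

Diakonikolas I, Kane DM, Stewart A. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proceedings of FOCS*.

Feldman V, Grigorescu E, Reyzin L, Vempala SS, Xiao Y. 2017. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* **64**: 8.

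Graf M, Carpentier A, Verzelen N. 2024. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.

Hajek B, Wu Y, Xu J. 2015. Computational lower bounds for community detection on random graphs. In *Proceedings of COLT*.

Han Y, Molloy EK. 2023. Quartets enable statistically consistent estimation of cell lineage trees under an unbiased error and missingness model. *Algorithms for Molecular Biology* **18**: 19.

Jahn K, Kuipers J, Beerenwinkel N. 2016. Tree inference for single-cell data. *Genome Biology* **17**: 86.

Kearns M. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* **45**: 983–1006.

Kizilkale C, Mehrabadi FR, Azer ES, et al. 2022. Fast intratumor heterogeneity inference from single-cell sequencing data. *Nature Computational Science* **2**: 577–583.

Kuipers J, Jahn K, Raphael BJ, Beerenwinkel N. 2017. Single-cell sequencing data reveal widespread recurrence and loss of mutational hits in the life histories of tumors. *Genome Research* **27**: 1885–1894.

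Liu A, Moitra A. 2020. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. In *Proceedings of COLT*.

Ma Z, Wu Y. 2015. Computational barriers in minimax submatrix detection. *Annals of Statistics* **43**: 1089–1116.

Mao C, Weed J, Rigollet P. 2018. Minimax rates and efficient algorithms for noisy sorting. In *Proceedings of ALT*.

Massart P, Nédélec É. 2006. Risk bounds for statistical learning. *Annals of Statistics* **34**: 2326–2366.

Satas G, Myers MA, Shah SP. 2026. Statistical inconsistency of error-correction objectives for perfect phylogenies. In *Proceedings of WABI*, LIPIcs **390**: 23.

Schwartz R, Schäffer AA. 2017. The evolution of tumour phylogenetics: principles and practice. *Nature Reviews Genetics* **18**: 213–229.

Wu Y. 2020. Accurate and efficient cell lineage tree inference from noisy single cell data: the maximum likelihood perfect phylogeny approach. *Bioinformatics* **36**: 742–750.
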